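# Adaptivity and Certification: The Price of Knowing the Regret in Universal Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal algorithms such as Maler attain $O(\sqrt T)$, $O(d\log T)$ and $O(\log T)$ regret for convex, exp-concave and strongly convex losses from one gradient per round, but they do not report which rate was attained. We ask whether the learner can also output a running upper bound on its regret that is valid for all convex losses and enjoys the same rates. We prove that this costs a factor of the dimension. Up to logarithmic factors, the optimal certified regret is $d^2/\alpha$ for $\alpha$-exp-concave losses and $dG^2/\lambda$ for $\lambda$-strongly convex losses with gradients bounded by $G$. One construction gives both lower bounds, and it shows that even a very loose certificate increases the actual regret. One randomized algorithm matches both bounds without knowing the type of the losses.

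## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ in a convex set $\mathcal D\subseteq\mathbb R^d$ while an adversary picks a convex loss $f_t$. After $t$ rounds, the learner is judged by its regret
$$R(t)=\sum_{j=1}^tf_j(x_j)-\min_{u\in\mathcal D}\sum_{j=1}^tf_j(u).$$
The optimal regret has order $\sqrt T$ for convex losses, $d\log T$ for exp-concave losses, and $\log T$ for strongly convex losses (Zinkevich, 2003; Hazan et al., 2007; Ordentlich and Cover, 1998; Abernethy et al., 2008).

Wang, Lu and Zhang (2019) showed that one algorithm, Maler, attains all three rates while seeing only $g_t=\nabla f_t(x_t)$. Its main gain over MetaGrad (van Erven and Koolen, 2016) is a factor of $d$ for strongly convex losses. The fast rates come from data-dependent bounds with leading terms $\sqrt{V_T^\ell d\log T}$ and $\sqrt{V_T^s\log T}$, where
$$V_T^\ell=\sum_{t=1}^T\langle g_t,x_t-x_*\rangle^2,\qquad V_T^s=G^2\sum_{t=1}^T\|x_t-x_*\|^2 .$$
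Both quantities involve the best point in hindsight $x_*$, which the feedback does not determine. A user who does not know the type of the losses therefore cannot tell whether the regret so far is logarithmic or of order $\sqrt T$.

Can these guarantees be made observable? We require the learner to report, after every round, a *certificate* $\hat R_t$ that bounds $R(t)$ with high probability for all convex losses. The table shows how small the certificate can be when the losses happen to be curved. It gives worst-case orders for constant confidence, large $T$, $\alpha\le1/(GD)$ and $\lambda\le G/D$, where $D$ bounds the diameter.

| Losses | Regret of Maler | Certificate, lower bound | Certificate, upper bound |
|---|---|---|---|
| convex | $GD\sqrt T$ | $GD\sqrt T$ (known) | $GD\sqrt T$ |
| $\alpha$-exp-concave | $\frac d\alpha\log T$ | $\frac{d^2}\alpha\cdot\frac{\log T}{\log(d\log T)}$ | $\frac{d^2}\alpha\log^2T$ |
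| $\lambda$-strongly convex | $\frac{G^2}\lambda\log T$ | $\frac{dG^2}\lambda\cdot\frac{\log T}{\log(d\log T)}$ | $\frac{dG^2}\lambda\log^2T$ |

Thus the factor of $d$ that Maler removes returns once the guarantee has to be reported, and exp-concave losses acquire a second factor of $d$. In high dimension we also prove an $\Omega(T^{1/3})$ lower bound for strongly convex losses that are fixed in advance.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, while subscripted constants are fixed. The lower and upper bound arguments are independent and reuse some letters.

## 2 Related Work

Universal OCO has since been extended to problem-dependent bounds (Zhang et al., 2022; Zhao et al., 2025) and to contaminated losses (Kamijima and Ito, 2024). Asgari (2026) and Yang et al. (2026) dispense with the grid of experts, and the latter obtain all three rates of Maler with a single parameter-free learner. These works bound the regret under a curvature assumption that the learner never checks. To our knowledge, the only bounds available for our problem were the $O(\sqrt T)$ certificate given by the linearized regret and the ordinary minimax lower bounds.

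For a fixed objective, accuracy certificates were developed by Nemirovski et al. (2010). Lan et al. (2012) give confidence bounds for stochastic mirror descent, and Aolaritei and Jordan (2025) give anytime-valid ones for stochastic gradient descent. The latter are the closest in form to our certificates, but they concern one objective and do not address the price of adapting to unknown curvature. Gaps between attaining and certifying a rate are known in nonparametric statistics (Low, 1997) and in Lipschitz optimization (Bachoc et al., 2021).

We borrow several tools. In the lower bound, replacing a hidden drift by its posterior mean is the innovations idea of filtering (Kailath, 1968), and we bound a selection bias by mutual information as in Russo and Zou (2016). The algorithm uses the multi-rate Prod update (Gaillard et al., 2014), the normal-vector correction of Cutkosky and Orabona (2018), Gaussian sign rounding (Nesterov, 1998), and the normalization of Tyler (1987) and Forster (2002). Estimating curvature by random perturbation is familiar from bandit convex optimization (Bubeck et al., 2017; Lattimore and György, 2023).

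## 3 Certified Regret

We first fix the model and explain the difficulty. We then describe the algorithm and state the results.

### 3.1 Assumptions and Definitions

**Assumption 1.** Every $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal D$.

**Assumption 2.** The set $\mathcal D$ is compact and convex, contains $0$, and has diameter at most $D$.

A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex, and $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. The learner knows $\mathcal D$, $G$, $D$ and $T\ge5$, may randomize, and observes only $g_t$. The adversary may randomize and may use $x_1,\dots,x_{t-1}$ when choosing $f_t$.

**Definition 1.** An algorithm is *$\delta$-certified* if it reports a number $\hat R_t$ after each round, with $\hat R_1\le\dots\le\hat R_T$, such that every adversary satisfying Assumption 1 has
$$\Pr\big[R(t)\le\hat R_t\text{ for all }t\le T\big]\ge1-\delta .$$

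Monotonicity means that we measure the largest bound ever reported. An algorithm that promises to raise an alarm no later than its regret exceeds a given level is a special case: it reports that level until the alarm, and $GDT$ from then on.

### 3.2 Motivation

Randomization is necessary. Fix a deterministic algorithm on a ball of diameter $D$, and take linear losses $\langle g_t,\cdot\rangle$ with $\|g_t\|\le G/2$ that force regret $\Omega(GD\sqrt T)$. For $\lambda\le G/(2D)$, the strongly convex losses $\langle g_t,\cdot\rangle+\frac\lambda2\|\cdot-x_t\|^2$ produce the same feedback, and hence the same certificate. In particular, no analysis of Maler's own trajectory can certify $o(\sqrt T)$ on all strongly convex losses.

A certified learner must therefore perturb its actions to check that no direction is flat, and on curved losses these perturbations cost regret. In our lower bound, the adversary hides a flat subspace of dimension about $d/2$. Whenever the learner begins to locate a flat direction, the adversary makes that direction curved. Exposing the whole subspace takes $\Omega(d^2)$ nats of information, while regret $G^2/\lambda$ buys only $O(d)$ nats.

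For the upper bound, recall that the regret against $u$ equals the linearized regret minus a sum of Bregman divergences. Maler controls the first term. We use perturbations to verify, for all $u$ at once, that the second term cancels the variance in Maler's bound.

### 3.3 The Algorithm

Rescale so that $G=D=1$, and let $L=C_0(d\log T+\log\frac1\delta)$ for a large constant $C_0$. We use Maler only through the following guarantee.

**Fact 1** (Wang et al., 2019). *Run Maler with horizon $T$ on vectors $h_t$ with $\|h_t\|\le3$, and let $q_t\in\mathcal D$ be its outputs. For all $t\le T$, $u\in\mathcal D$ and $\eta\in(0,1]$,*
$$\sum_{j\le t}\langle h_j,q_j-u\rangle\le\frac L\eta+\eta\min\Big\{\sum_{j\le t}\langle h_j,q_j-u\rangle^2,\ \frac1d\sum_{j\le t}\|q_j-u\|^2\Big\}.$$

This is their Theorem 1 combined with the AM–GM inequality. They state the theorem for $R(T)$, but their proof bounds the linearized regret against any $u$ and applies to every prefix.

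**Verifiers.** A verifier has a rate $\eta_0\le1/100$ and one of two modes, S (strongly convex) or E (exp-concave). It runs its own copy of Maler and counts rounds from its own start. In round $t$ it plays near a center $m_t$. Define
$$v_t(u)=\begin{cases}\|u-m_t\|^2/d&\text{in mode S},\\ \langle g_t,u-m_t\rangle^2&\text{in mode E},\end{cases}\qquad V_t(u)=\sum_{j\le t}v_j(u).$$

Its experts are the pairs $i=(u_i,\eta_i)$, where $u_i$ ranges over a $1/T$-net of $\mathcal D$ with at most $(3T)^d$ points and $\eta_i\in\{\eta_02^{-k}:0\le k\le\lceil\log_2T\rceil\}$. For large $C_0$ there are at most $\delta e^L/T$ experts. Each starts with weight $W_i=1$, and is *active* in round $t$ if $\eta_i^2V_{t-1}(u_i)\le12L$. We write $\mathbb 1_i$ for the indicator of this condition. A bar denotes the average over experts under $p_i\propto\eta_iW_i$.

**Algorithm 1** (one round of a verifier; the index $t$ is omitted)

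1. Get $q$ from Maler and let $m$ be its projection onto $\frac12(\mathcal D+\bar u)$. Set $y_i=u_i-m$ and $\nu=2(q-m)/\|q-m\|$, with $\nu=0$ if $q=m$.
2. Compute the design vectors $b_i$ described below.
3. Draw a standard Gaussian vector $\zeta$ and an independent $s$ uniform on $[-1,1]$. Set $a_i=\|b_i\|\operatorname{sign}\langle b_i,\zeta\rangle$ and $z=\frac15\overline{ay}$.
4. Play $x=m+sz$, observe $g$, and send $h=g+\nu$ to Maler.
5. Compute
$$\hat\Delta_i=a_i\Big(s\langle g,y_i\rangle+\tfrac{1-3s^2}2\langle g,z\rangle\Big),\qquad N_i=\langle\nu,2m-\bar u-u_i\rangle,$$
$$\beta_i=6\eta_i\mathbb 1_i\big(v(u_i)+\|b_i\|^2\langle g,y_i\rangle^2\big),\qquad \ell_i=\tfrac12\hat\Delta_i+\tfrac34N_i-\beta_i .$$
6. Update $W_i\leftarrow W_i(1+\eta_i(\bar\ell-\ell_i))$.
7. Set $\Gamma=s\langle g,z\rangle-\bar\ell+0.6\bar N+\eta_0\big(2\bar\ell^{\,2}+5\langle g,z\rangle^2\big)$. Raise an alarm and stop if the sum of $\Gamma$ over all rounds so far exceeds $2L/\eta_0$.

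Here $\hat\Delta_i$ is a conservative estimate of a Bregman divergence, $N_i$ accounts for the projection, and $\beta_i$ is the variance that has to be canceled.

**Design vectors.** Inactive experts have $b_i=0$. For active experts the choice depends on the mode.

- In mode E, let $\tilde u_i=(u_i,1)$, $\tilde g_j=(g_j,-\langle g_j,m_j\rangle)$ and $A_t=I+\sum_{j<t}\tilde g_j\tilde g_j^\top$. Set $b_i=\eta_iA_t^{1/2}\tilde u_i/\sqrt{13L}$.
- In mode S, let $\Sigma$ maximize $\sum_{i:y_i\ne0}p_i\mathbb 1_i\eta_i\|y_i\|^2\log(y_i^\top\Sigma y_i)$ subject to $\Sigma\succeq I/d$ and $\operatorname{tr}\Sigma=2$. Set $b_i=\|y_i\|\Sigma^{1/2}y_i/(\sqrt d\,y_i^\top\Sigma y_i)$, with $b_i=0$ if $y_i=0$.

In both modes $\|b_i\|\le1$. In mode E this follows from $\tilde u_i^\top A_t\tilde u_i\le2+V_{t-1}(u_i)$.

**Meta algorithm.** In stage $j=0,1,\dots$, put $\eta_0=2^{-j}/100$ and $B_j=6L/\eta_0$. Run the following in turn, each from scratch:

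1. online gradient descent (OGD) for $\lfloor(2B_j/3)^2\rfloor$ rounds;
2. a verifier in mode S, until its alarm;
3. a verifier in mode E, until its alarm.

Report $\hat R_t=\frac32\sqrt t$ during the very first OGD run. Afterwards, report $\hat R_t=6B_j$ in stage $j$.

**Computational complexity.** Because of the net, the running time is exponential in $d$. The purpose of the algorithm is to determine the optimal rates.

### 3.4 Theoretical Guarantees

**Theorem 1.** *There are constants $c,C$ with the following property. Let $B\ge d\ge C$, let $\mathcal D$ be the centered ball of diameter $D$, and suppose that $\kappa=\lambda D/G$ satisfies $\kappa\le B^{-C}$ and $\kappa^2T\ge B^C$. Then there is an adversary whose losses satisfy Assumption 1 and are all $\lambda$-strongly convex and $(\lambda d/G^2)$-exp-concave, against which every $\frac1{20}$-certified algorithm has, with probability at least $3/4$,*
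$$\hat R_T>c\,\frac{G^2}\lambda B\qquad\text{or}\qquad R(T)\ge c\,\frac{G^2}\lambda\cdot\frac{d\log(\kappa^2T)}{\log B}.$$

**Remark.** The second alternative concerns the actual regret. Take $\kappa=T^{-1/3}$, $B=T^{1/(3C)}$ and $\log T\ll d\le B$. Any algorithm that keeps Maler's regret $O(\frac{G^2}\lambda\log T)$ must then report a bound that is larger by a power of $T$.

**Corollary 2.** *Fix $G,D,\lambda>0$ and $d\ge C$, and put $\alpha=\lambda d/G^2$. For all large $T$, there are a ball of diameter at most $D$ and an adversary with $\lambda$-strongly convex, $\alpha$-exp-concave losses such that every $\frac1{20}$-certified algorithm has, with probability at least $0.7$,*
$$\hat R_T\ge c\,\frac{dG^2}\lambda\cdot\frac{\log T}{\log(d\log T)}=c\,\frac{d^2}\alpha\cdot\frac{\log T}{\log(d\log T)}.$$

The adversary of Theorem 1 is adaptive. A dimension-free logarithmic certificate remains impossible when the losses are fixed in advance.

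**Theorem 3.** *Let $T\ge C$ and $d\ge T^3$, and let $\mathcal D$ be the centered ball of diameter $D$. Suppose that an algorithm satisfies Definition 1 with $\delta=\frac1{20}$ for every fixed sequence of losses. Then on some fixed sequence of $(G/D)$-strongly convex losses, $\hat R_T\ge cGDT^{1/3}$ with probability at least $0.7$.*

**Theorem 4.** *Under Assumptions 1 and 2, the algorithm of Section 3.3 is $\delta$-certified and always has $\hat R_T=O(GD\sqrt T)$. If all losses are $\lambda$-strongly convex, then with probability at least $1-\delta$,*
$$\hat R_T=O\Big(\Big(\frac{G^2}\lambda+GD\Big)\Big(d\log T+\log\frac1\delta\Big)\log T\Big).$$
*If all losses are $\alpha$-exp-concave, then with probability at least $1-\delta$,*
$$\hat R_T=O\Big(\Big(\frac1\alpha+GD\Big)\Big(d\log T+\log\frac1\delta\Big)d\log T\Big).$$

**Remark.** The $GD$ terms also appear in Maler's bounds, and they are dominated on the balls used in Corollary 2. For constant $\delta$, our upper and lower bounds therefore agree up to a factor $O(\log T\cdot\log(d\log T))$. Theorem 4 needs no smoothness assumption.

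## 4 Lower Bound Analysis

We construct two families of losses whose gradients have nearly the same law. One family can be almost flat in a given direction, and the other is always curved. We then let the curved family imitate a random member of the flat one.

In Sections 4.1 and 4.2, $\mathcal D$ is the centered ball of radius $\varrho$. We set $\varepsilon=B^{-7}$ and $\Lambda=B^{C_1}$ for a large constant $C_1$, and assume $\varrho\le\Lambda^{-3}$.

### 4.1 Flat and Curved Losses

Let $\xi=r\theta$, where $\theta$ is uniform on the unit sphere and $r$ is independent with density
$$\rho(r)=630\,\omega(r)^4\ \text{ on }(1,2),\qquad\omega(r)=(r-1)(2-r).$$
Thus $\xi$ has density $p\propto\rho(r)r^{1-d}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define the following functions of $r$, all of which vanish where $\omega\le\varepsilon$:
$$\chi=\psi(\omega/\varepsilon),\qquad\mu=\frac\chi\omega,\qquad\vartheta=\frac{d}{d-1}\cdot\frac{r\,(\rho\chi^2)'}\rho .$$
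Since $|\omega'|\le1$, $\omega\le\frac14$ and $|\chi'|\le C/\omega$, we have $\mu\ge4\chi$, $|\mu'|\le C/\omega^2$ and $|\vartheta|\le C\mu$. Choose $c_0\le1$ with $c_0|\vartheta|\le\mu/18$. For a matrix $0\preceq M\preceq2I$, let
$$H^{\rm flat}_M(\xi)=d(1-\chi)I+\mu M,\qquad H^{\rm curv}_M(\xi)=H^{\rm flat}_M(\xi)+c_0Z(\xi),$$
$$Z(\xi)=d\chi^2\theta\theta^\top+\vartheta(I-\theta\theta^\top).$$
The *flat* or *curved loss with parameter $M$* is $f(x)=\langle\xi,x\rangle+\frac12x^\top H(\xi)x$, with a fresh $\xi$ and the corresponding $H$. For large $C_1$ we have $\|H\|\le\Lambda$, so all gradients on $\mathcal D$ have norm at most $3$. Flat losses are convex.

**Lemma 1.** *Let $c_1=\min\{1/9,c_0/4\}$. If $M\succeq I/9$, then every curved loss with parameter $M$ is $c_1$-strongly convex and $(c_1d/9)$-exp-concave.*

*Proof.* We have
$$H\succeq d(1-\chi)I+\tfrac\mu{18}I+c_0d\chi^2\theta\theta^\top\succeq c_1(I+d\theta\theta^\top).$$
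The last step uses the first term when $\chi\le\frac12$, and the other two terms otherwise. For $g=\xi+Hx$ it follows that
$$g^\top H^{-1}g\le2\xi^\top H^{-1}\xi+2x^\top Hx\le\frac8{c_1d}+2\Lambda\varrho^2\le\frac9{c_1d}.$$
Hence $H\succeq\frac{c_1d}9gg^\top$, which is the Hessian criterion for exp-concavity. ∎

Let $\mathsf P^x_M$ and $\mathsf Q^x_M$ be the laws of the gradient at $x$ of the flat and the curved loss, respectively.

**Lemma 2.** *Let $0\preceq M\preceq2I$ be a random matrix with mean $M_0$. For every $x\in\mathcal D$,*
$$\mathbb E\,\mathrm{KL}(\mathsf P_M^x\,\|\,\mathsf Q^x_{M_0})\le Cd\|x\|^2,\qquad \mathrm{KL}(\mathbb E\,\mathsf P_M^x\,\|\,\mathsf Q^x_{M_0})\le32\Lambda^{-2}\|x\|^2 .$$

*Proof.* For either family, subtract the fixed vector $d\cdot x$ from the gradient. What remains is $\xi+V(\xi)$, where $V=(H-dI)x$ is smooth and vanishes outside $\Omega=\{\omega\ge\varepsilon\}$. On $\Omega$, the first two derivatives of $\log p$ are bounded by $B^{O(1)}$. The field $V$ and its first three derivatives are bounded by $B^{O(1)}\|x\|$. In particular $\|\nabla V\|\le\frac12$. So for $\tau\in[0,1]$, the map $\mathrm{id}+\tau V$ is a diffeomorphism that fixes each point outside $\Omega$, and hence maps $\Omega$ onto itself.

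The density $p_\tau$ of $\xi+\tau V(\xi)$ equals $p$ outside $\Omega$. For $y\in\Omega$, let $\xi_\tau\in\Omega$ solve $\xi_\tau+\tau V(\xi_\tau)=y$. Then
$$\log p_\tau(y)=\log p(\xi_\tau)-\log\det\big(I+\tau\nabla V(\xi_\tau)\big),\qquad\partial_\tau\xi_\tau=-(I+\tau\nabla V)^{-1}V .$$
Each differentiation in $\tau$ adds to every term at least one factor that is $V$ or a derivative of $V$. So $|\partial_\tau^j\log p_\tau|\le(\Lambda\|x\|)^j$ for $j=1,2$, provided $C_1$ is large. Taylor's formula gives
$$p_1\ge\frac p2,\qquad\Big|\frac{p_1}p-1-\sigma\Big|\le2\Lambda^2\|x\|^2,\qquad\text{where }\ \sigma=-\frac{\operatorname{div}(pV)}p. \tag{1}$$

The term $Z$ contributes nothing to $\sigma$. Indeed, for radial functions $a$ and $b$,
$$\operatorname{div}\big[a\,\theta\theta^\top x+b\,(I-\theta\theta^\top)x\big]=\langle\theta,x\rangle\Big(a'+\frac{d-1}r(a-b)\Big).$$
For $a=d\chi^2\rho r^{1-d}$ and $b=\vartheta\rho r^{1-d}$, this vanishes by the definition of $\vartheta$. Thus both families have the same score $\sigma=\sigma_M$. It is affine in $M$, with
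$$\sigma_M-\sigma_{M_0}=-\Big(\mu'+\frac{4\mu\omega'}\omega-\frac{(d-1)\mu}r\Big)\langle\theta,(M-M_0)x\rangle .$$
The first factor is at most $Cd/\omega^2$ in absolute value. Since $\mathbb E\,\omega^{-4}=630$ and $\mathbb E\,\theta\theta^\top=I/d$, we get $\int p\,(\sigma_M-\sigma_{M_0})^2\le Cd\|x\|^2$.

Now bound each KL divergence by the $\chi^2$-divergence and apply (1). The first is at most $Cd\|x\|^2+64\Lambda^4\|x\|^4$. In the second the scores cancel, because $\mathbb E\sigma_M=\sigma_{M_0}$, which leaves at most $32\Lambda^4\|x\|^4$. Both claims follow from $\|x\|\le\Lambda^{-3}$. ∎

### 4.2 The Adversary

Let $J=20000d^2$, and let $Q$ be the least multiple of $J$ that is at least $\Lambda/\varepsilon$. The adversary plays $K=\lfloor\log(\varrho^2T/4)/\log Q\rfloor$ phases of lengths $n_k=\lceil\varrho^{-2}\rceil Q^k$, whose total is at most $T$. A phase starts *open*. It *closes* after the first round in which the sum of $\|x_t\|^2$ over the phase exceeds $c_2d$, where $c_2\le1$ is chosen below. The sum over its open rounds is therefore at most $2c_2d$.

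At the start of each phase, let $\mathcal W=\{0\}$ and let $\pi$ be the uniform law of an orthogonal projection $P$ of rank $\lceil d/2\rceil$. In each open round the adversary does the following.

1. Compute $S=\mathbb E_\pi P$. While some unit vector $w\perp\mathcal W$ has $w^\top Sw<\frac14$, add one such $w$, chosen by a fixed rule, to the subspace $\mathcal W$. Let $\Pi$ be the projection onto $\mathcal W$.
2. Play the curved loss with parameter $S+\Pi$.
3. Update $\pi$ by Bayes' rule as though $g_t$ had been drawn from $\mathsf P^{x_t}_{P+\Pi}$.

In all other rounds it plays the curved loss with parameter $I$. Step 3 is well defined because all the densities involved are positive on the same set. We write $\mathbb P_0$ for the law of this game.

Lemma 1 applies to every loss played. To see this, write $x=w+w'$ with $w\perp\mathcal W$ and $w'\in\mathcal W$. Then $\frac14\|w\|^2\le w^\top Sw\le2x^\top Sx+2\|w'\|^2$, and so $\|x\|^2\le9x^\top(S+\Pi)x$.

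For the analysis, let $\mathbb P_k$ be the law of the game against *alternative $k$*. This adversary actually draws $P$ at the start of phase $k$. In the open rounds of that phase, it plays the flat loss with parameter $P+\Pi$. Everything else is unchanged. Its losses are convex, so Definition 1 applies to it.

We will use one estimate in all of these games. Hoeffding's lemma gives $\mathbb E e^{-\tau\langle\xi,x\rangle}\le e^{2\tau^2\|x\|^2}$. By Ville's inequality with $\tau=c_1/8$, with probability at least $0.99$,
$$\sum_{j\le t}\langle\xi_j,x_j\rangle\ge-\frac{c_1}4\sum_{j\le t}\|x_j\|^2-C\qquad\text{for all }t. \tag{2}$$

**Lemma 3.** *Let $\mathcal A_k$ be the event that phase $k$ does not close and $\hat R_T\le B$. For a suitable constant $c_2$, every $\frac1{20}$-certified algorithm has $\mathbb P_0(\mathcal A_k)\le0.1$.*

*Proof.* Let $\mathcal F_t$ be generated by all of the learner's randomness and by $g_1,\dots,g_t$. Under $\mathbb P_k$, the law $\pi$ used in an open round $t$ of phase $k$ is the true posterior of $P$ given $\mathcal F_{t-1}$. The chain rule and Lemma 2 therefore bound the mutual information and the divergence between the two transcripts:
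$$\mathcal I(P;\mathcal F_T)\le Cc_2d^2,\qquad\mathrm{KL}\big(\mathbb P_k|_{\mathcal F_T}\,\big\|\,\mathbb P_0|_{\mathcal F_T}\big)\le64d\Lambda^{-2}. \tag{3}$$
By Pinsker's inequality, $\mathbb P_0(\mathcal A_k)\le\mathbb P_k(\mathcal A_k)+0.01$. We now work under $\mathbb P_k$, write $n=n_k$, and describe three events of probability at least $0.99$ each.

*(a) A flat direction survives.* Let $\mathcal W$ and $\Pi$ have their final values in phase $k$. A vector $w$ added in round $t$ is $\mathcal F_{t-1}$-measurable and satisfies $\mathbb E[w^\top Pw\mid\mathcal F_{t-1}]<\frac14$. Since $\mathbb EP\succeq I/2$,
$$\mathbb E\operatorname{tr}\big(\Pi(\mathbb EP-P)\big)\ge\tfrac14\,\mathbb E\dim\mathcal W .$$

Write $P=OP_0O^\top$ with $O$ uniform on $SO(d)$. A function of $O$ that is $\ell$-Lipschitz in the Frobenius norm deviates from its mean by $y$ with probability at most $2e^{-cdy^2/\ell^2}$ (Meckes, 2019, Chapter 5). For a fixed projection $\Pi'$, the function $\operatorname{tr}(\Pi'P)$ is $2\sqrt d$-Lipschitz. Hence $\log\mathbb E e^{\tau\operatorname{tr}(\Pi'(\mathbb EP-P))}\le C\tau^2$ for all $\tau$.

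The Donsker–Varadhan inequality, applied to the joint law of $(P,\Pi)$ and the product of its marginals, gives
$$\tfrac\tau4\,\mathbb E\dim\mathcal W\le\mathcal I(P;\mathcal F_T)+C\tau^2\qquad(\tau>0).$$
Optimizing $\tau$ and using (3), we get $\mathbb E\dim\mathcal W\le C\sqrt{c_2}\,d$. Choose $c_2$ so that $\dim\mathcal W<d/4$ with probability at least $0.99$. On this event there is a unit vector $v\in\ker P$ with $v\perp\mathcal W$.

*(b) Little curvature accumulates along $v$.* The earlier phases have at most $2n/Q$ rounds, and so contribute at most $2\varepsilon n$ to $\sum_tv^\top H_tv$. An open round of phase $k$ contributes $d(1-\chi(r_t))$. Since $\Pr[\omega<2\varepsilon]\le630(2\varepsilon)^4\le\varepsilon/100$, the sum of $1-\chi(r_t)$ over the phase is at most $\varepsilon n$ with probability at least $0.99$. If the phase does not close, the total up to its end is then at most $2d\varepsilon n$.

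*(c) The noise moves in every direction.* Split the phase into $J$ equal blocks, with noise sums $Y_1,\dots,Y_J$. These are independent, with covariance $s^2I$ for some $s^2\ge n/(Jd)$, and $\mathbb E\|Y_j\|^4\le48(n/J)^2$. Hence
$$\mathbb E\Big\|\frac1J\sum_jY_jY_j^\top-s^2I\Big\|_F^2\le\frac{48d^2s^4}J .$$
By Markov's inequality, $\frac1J\sum_jY_jY_j^\top\succeq\frac{s^2}2I$ with probability at least $0.99$. In that case, for *every* unit vector $v$, some block has $|\langle Y_j,v\rangle|\ge s/\sqrt2$. At one of the two endpoints $t$ of that block,
$$\Big|\sum_{j\le t}\langle\xi_j,v\rangle\Big|\ge\frac1{400}\sqrt{\frac n{d^3}} .$$

Suppose that $\mathcal A_k$, (2), (a), (b) and (c) all hold, and take $v$ from (a) and $t$ from (c). By (2), Lemma 1 and the convexity of flat losses,
$$\sum_{j\le t}f_j(x_j)\ge-\tfrac14c_1c_2d-C\ge-d .$$
Let $u=\pm1200B\sqrt{d^3/n}\,v$, with the sign that makes $\sum_{j\le t}\langle\xi_j,u\rangle$ negative. This point lies in $\mathcal D$ because $n\ge B^8/\varrho^2$. By (b) and (c),
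$$\sum_{j\le t}f_j(u)\le-3B+CB^2d^4\varepsilon\le-3B+1 .$$
Therefore $R(t)\ge3B-d-1>B\ge\hat R_t$, and the certificate has failed. It follows that $\mathbb P_k(\mathcal A_k)\le0.05+0.04$. ∎

### 4.3 Proof of Theorem 1

By Lemma 3 and Markov's inequality, with $\mathbb P_0$-probability at least $0.79$, fewer than $K/2$ of the events $\mathcal A_k$ occur and (2) holds. If moreover $\hat R_T\le B$, then more than $K/2$ phases close. Comparing with $u=0$ and using $d\ge C$, we obtain for $K\ge1$
$$R(T)\ge\frac{c_1}4\sum_{t\le T}\|x_t\|^2-C\ge\frac{c_1c_2}8dK-C\ge cdK .$$

It remains to rescale. Replace every loss $f(x)$ by $\frac{c_1G^2}{9\lambda}f\big(\frac{3\lambda}{c_1G}x\big)$. The new losses have gradients bounded by $G$, and the curved ones are $\lambda$-strongly convex and $(\lambda d/G^2)$-exp-concave. The ball of diameter $D$ corresponds to $\varrho=3\kappa/(2c_1)$. For large $C$, the hypotheses give $\varrho\le\Lambda^{-3}$ and $K\ge\max\{1,\,c\log(\kappa^2T)/\log B\}$. ∎

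### 4.4 Proof of Corollary 2

Take $B=d\log T$ and the ball of diameter $\min\{D,GB^{-C}/\lambda\}$. For large $T$ we have $\kappa^2T\ge\sqrt T\ge B^C$, so Theorem 1 applies. Since $R(T)\le\hat R_T$ with probability at least $0.95$, either alternative of the theorem gives the claim. ∎

### 4.5 Proof of Theorem 3

Rescale so that $\mathcal D$ is the unit ball and $G=2$. Use $K=\lfloor c_3T^{1/3}\rfloor$ blocks of length $n=\lfloor T/K\rfloor$. Draw independent uniform unit vectors $v_1,\dots,v_K$, and independent scalars $\xi_t$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. In block $k$ the loss is $\frac12\|x\|^2+\xi_t\langle v_k,x\rangle$, and in any remaining rounds it is $\frac12\|x\|^2$. Let $\mathbb P_0$ be the law of this game.

Alternative $k$, with law $\mathbb P_k$, changes the summand $\frac12y^2$ of $\frac12\|x\|^2$, where $y=\langle v_k,x\rangle$. Before block $k$, this summand is continued linearly outside $|y|\le1/T$. In block $k$ it is deleted. Let $\mathcal A_k$ be the event that $\hat R_{kn}\le K$ and the sum of $\|x_t\|^2$ over block $k$ is at most $c_4$.

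Under $\mathbb P_0$, the actions before block $k$ are independent of $v_k$. Since $d\ge T^3$, they all satisfy $|\langle v_k,x_t\rangle|\le1/T$ with probability at least $1-2Te^{-T/2}$. On this event the two games coincide until block $k$.

Within block $k$, given $v_k$, the two gradient laws differ by a shift of $\xi_t$ by $\langle v_k,x_t\rangle$. The square root of the density of $\xi_t$ has a derivative of squared $L^2$-norm $\pi^2/4$. So the Hellinger affinity in round $t$ is at least $1-\frac{\pi^2}8\|x_t\|^2$. Stop both games just before the sum over the block exceeds $c_4$. By backward induction, the stopped transcripts have affinity at least $1-\frac{\pi^2}8c_4$, and they determine $\mathcal A_k$. Thus $\mathbb P_0(\mathcal A_k)\le\mathbb P_k(\mathcal A_k)+0.02$ for small $c_4$ and large $T$.

As in (2), with probability at least $0.99$, the noise terms in the learner's cumulative loss are at least $-\frac14\sum_{j\le t}\|x_j\|^2-C$ for all $t$. Under $\mathbb P_k$, on this event, the coincidence event and $\mathcal A_k$, the learner's loss up to time $kn$ is at least $-C$. By the Berry–Esseen theorem for the noise of block $k$, one of $\pm v_k$ has loss at most $1-c\sqrt n$ with probability at least $0.99$. For small $c_3$ this gives $R(kn)>K$. Hence $\mathbb P_k(\mathcal A_k)\le0.08$ and $\mathbb P_0(\mathcal A_k)\le0.1$.

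As in Section 4.3, with probability at least $0.79$, either $\hat R_T>K$ or $R(T)\ge c_4K/8-C$. So $\hat R_T\ge cT^{1/3}$ with probability at least $0.74$. Averaging over the draws gives a fixed sequence with this property. ∎

## 5 Regret Analysis

We show that a verifier has small regret up to its alarm on all convex losses, and that it rarely raises an alarm on curved losses. Throughout, $G=D=1$. Expectations within a round are over $(\zeta,s)$, given the past and $f=f_t$.

We begin with some facts about one round. The point $m'=2m-\bar u$ lies in $\mathcal D$, and
$$x=\tfrac12\big(1-\tfrac s5\bar a\big)m'+\sum_ip_i\Big[\tfrac12\big(1-\tfrac s5\bar a\big)+\tfrac s5a_i\Big]u_i$$
is a convex combination, so $x\in\mathcal D$. The vector $\nu$ is an outer normal of $\mathcal D$ at $m'$, so $0\le N_i\le2$. Also $\|z\|\le\frac15$, $|\hat\Delta_i|\le1.2$, $0\le\beta_i\le0.12$ and $|\bar\ell-\ell_i|\le3$. For $\eta\le\eta_0$, these ranges give
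$$2\eta\ell_i^2\le\tfrac32\eta\hat\Delta_i^2+0.07N_i+0.01\beta_i, \tag{4}$$
and the same inequality holds with $\ell_i,\hat\Delta_i,N_i,\beta_i$ replaced by their averages.

Finally, $\phi(s)=f(m+sz)$ is convex with $\phi'(s)=\langle g,z\rangle$. We write $e=s\langle g,z\rangle$ for the linearized cost of the perturbation.

### 5.1 Regret of a Verifier

**Lemma 4.** *For arbitrary convex losses, with probability at least $1-\delta/T$, the regret of a verifier is at most $6L/\eta_0$ in every round up to and including its alarm.*

*Proof.* Let $\Delta_i=f(u_i)-f(x)-\langle g,u_i-x\rangle\in[0,2]$. Integration by parts gives $\mathbb E_s[s\phi]=\mathbb E_s[\frac{1-s^2}2\phi']$, and therefore
$$\mathbb E_s\hat\Delta_i=-a_i\,\mathbb E_s[s\Delta_i]\le\mathbb E_s\Delta_i .$$
So the product over rounds of $1+\eta_i(\hat\Delta_i-\Delta_i)$ is a positive supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/T$, all these products stay below $e^L$. Assume that this event holds.

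Fix a time $t$ and an expert $i=(u,\eta)$ that is active in round $t$, and hence in all earlier rounds. All sums below run over the first $t$ rounds. Using $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$, together with $2\eta\Delta_i\le1$, we get
$$\sum\Delta_i\ge\tfrac12\sum\hat\Delta_i-\eta\sum\hat\Delta_i^2-\frac L{2\eta}. \tag{5}$$
Step 6 preserves the total weight, so $W_i\le e^L$. The same logarithmic inequality gives
$$0\le\frac L\eta+\sum\big(\ell_i-\bar\ell+2\eta\ell_i^2+2\eta\bar\ell^{\,2}\big). \tag{6}$$

Put $r=\langle h,q-m\rangle$, which satisfies $\|q-m\|\le r\le3$. Since $\langle\nu,m-u\rangle=N_i-\frac12\bar N$, we have
$$\langle h,q-u\rangle=\langle g,m-u\rangle+r+\big(N_i-\tfrac12\bar N\big).$$
Moreover $(N_i-\frac12\bar N)^2\le2N_i+\frac12\bar N$. So in either mode, the matching summand on the right of Fact 1 is at most $3\big(v(u)+r^2+2N_i+\frac12\bar N\big)$. We also have $3\eta r^2\le r$ and $f(x)-f(u)=e+\langle g,m-u\rangle-\Delta_i$. Fact 1 and (5) therefore yield
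$$\sum\big(f(x)-f(u)\big)\le\frac{3L}{2\eta}+\sum\Big(e+3\eta v(u)+\eta\hat\Delta_i^2-\tfrac12\hat\Delta_i-0.94N_i+0.6\bar N\Big).$$

Add (6) and apply (4). The right side is then at most
$$\frac{3L}\eta+\sum\Big(e-\bar\ell+0.6\bar N+2\eta\bar\ell^{\,2}+3\eta v(u)+\tfrac52\eta\hat\Delta_i^2-0.99\beta_i\Big).$$
Since $\hat\Delta_i^2\le2\|b_i\|^2\langle g,y_i\rangle^2+2\langle g,z\rangle^2$, the definitions of $\beta_i$ and $\Gamma$ give
$$\sum\big(f(x)-f(u)\big)\le\frac{3L}\eta-\eta V_t(u)+\sum\Gamma . \tag{7}$$

For a net point $u$, choose the largest $\eta$ for which $(u,\eta)$ is active. Such a rate exists, since the smallest rate is always active. If $\eta<\eta_0$, then $4\eta^2V_t(u)>12L$, so the first two terms of (7) have a negative sum. Otherwise their sum is at most $3L/\eta_0$. Before the alarm, $\sum\Gamma\le2L/\eta_0$. Passing from the net to $\mathcal D$ costs at most $1$, and so does the alarm round. The regret is thus at most $2+5L/\eta_0\le6L/\eta_0$. ∎

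### 5.2 Alarms on Curved Losses

Let $Q_g(y)=\|y\|^2$ and $d_*=1$ in mode S, and let $Q_g(y)=\langle g,y\rangle^2$ and $d_*=d$ in mode E. Let $z'$ be an independent copy of $z$, and put $J=\mathbb E_{z'}Q_g(z')$. The next lemma says that the perturbation is large whenever there is much variance to cancel. Its proof is in the appendix.

**Lemma 5.** *On every trajectory there are numbers $k_t\ge0$ with $\sum_tk_t\le Cd_*\log T$ such that $\bar\beta^{\,2}\le CLk_tJ$ in round $t$.*

**Lemma 6.** *Suppose that for some $\gamma\in(0,1]$, every loss satisfies*
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac\gamma2Q_{\nabla f(x)}(x'-x)\qquad(x,x'\in\mathcal D). \tag{8}$$
*If $\eta_0\le c_5\gamma/(d_*\log T)$ for a small constant $c_5$, then the verifier raises an alarm with probability at most $\delta$.*

*Proof.* Let $s'$ be an independent copy of $s$. Both $m+s'z$ and $m+s'z'$ have the same law as $x$. Substituting each for $x'$ in (8) and taking expectations gives $\mathbb Ee\ge\frac\gamma6\mathbb E\langle g,z\rangle^2$ and $\mathbb Ee\ge\frac\gamma6\mathbb EJ$. With $\Psi=\langle g,z\rangle^2+J\le1$, we obtain $\mathbb Ee\ge\frac\gamma{12}\mathbb E\Psi$.

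By the definition of $z$, the average of $\hat\Delta_i$ is $\overline{\hat\Delta}=5e+\bar a\frac{1-3s^2}2\phi'(s)$. Integration by parts against the nonnegative measure $\mathrm d\phi'$ gives
$$\Big|\mathbb E_s\big[\tfrac{1-3s^2}2\phi'\big]\Big|=\frac14\Big|\int_{-1}^1s(1-s^2)\,\mathrm d\phi'\Big|\le\frac14\int_{-1}^1(1-s^2)\,\mathrm d\phi'=\mathbb E_se .$$
So $X=e-\frac12\overline{\hat\Delta}$ satisfies $\mathbb EX\le-\mathbb Ee$ and $|X|\le2|\langle g,z\rangle|$.

Next, use (4) for the averages, together with $|\overline{\hat\Delta}|\le6|\langle g,z\rangle|$. This gives
$$\Gamma\le X+2\bar\beta+59\eta_0\langle g,z\rangle^2 .$$
Lemma 5 implies $2\bar\beta\le\frac\gamma{24}J+CLk_t/\gamma$. For small $c_5$ we have $\eta_0\le\gamma/3000$, and hence
$$\Gamma\le Y+CLk_t/\gamma,\qquad\text{where }Y=X+\tfrac\gamma{16}\Psi .$$
Here $\mathbb EY\le-\frac\gamma{48}\mathbb E\Psi$ and $Y^2\le9\Psi$. Therefore
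$$\mathbb E\exp(\eta_0Y)\le1+\eta_0\mathbb EY+\eta_0^2\,\mathbb EY^2\le1 .$$
By Ville's inequality, with probability at least $1-\exp(-L)\ge1-\delta$, all partial sums of $Y$ are at most $L/\eta_0$. For small $c_5$ we also have $CL\sum_tk_t/\gamma\le L/\eta_0$. The sum of $\Gamma$ then never exceeds $2L/\eta_0$. ∎

### 5.3 Proof of Theorem 4

OGD has regret at most $\frac32\sqrt n$ after $n$ rounds (Hazan, 2016, Theorem 3.1), and there are at most $T$ verifier runs. By Lemma 4, with probability at least $1-\delta$, every run in every stage $j$ has regret at most $B_j$ at all times. The overall regret is at most the sum of the regrets of the runs. In stage $j$ it is thus at most $3\sum_{j'\le j}B_{j'}\le6B_j$, so the algorithm is $\delta$-certified.

Whenever $6B_j$ is reported, an OGD run of length $\Omega(B_j^2)$ has been completed. Hence $\hat R_T=O(\sqrt T)$.

Strongly convex losses satisfy (8) in mode S with $\gamma=\min\{\lambda,1\}$. Exp-concave losses satisfy it in mode E with $\gamma=\frac12\min\{\alpha,\frac14\}$ (Hazan et al., 2007, Lemma 3). By Lemma 6, with probability at least $1-\delta$, the algorithm never passes the first stage in which $\eta_0\le c_5\gamma/(d_*\log T)$. Then $\hat R_T=O(Ld_*\log T/\gamma)$. Restoring $G$ and $D$ completes the proof. ∎

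## 6 Conclusion and Future Work

The fast rates of Maler cannot be turned into guarantees that the learner can report as it runs. Doing so costs a factor of $d$ for both exp-concave and strongly convex losses, and this factor is tight up to logarithms.

We have not closed the logarithmic gap, and we do not know whether a polynomial-time algorithm attains the bounds of Theorem 4. For losses fixed in advance, Theorem 3 rules out a dimension-free logarithmic certificate, but the exact dependence on $d$ is open. Our lower bounds also use validity at every round, so a certificate issued only at time $T$ may be cheaper.

## A Proof of Lemma 5

Sign rounding gives $\mathbb E[a_i\zeta]=\sqrt{2/\pi}\,b_i$. The coordinates of $\zeta$ are orthonormal in $L^2$, so Bessel's inequality shows that for every fixed $w$,
$$\mathbb E\langle w,z'\rangle^2\ge\frac1{40}\Big\|\sum_ip_i\langle w,y_i\rangle b_i\Big\|^2. \tag{9}$$

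**Mode E.** Let $k_t=\tilde g_t^\top A_t^{-1}\tilde g_t\le2$. Active experts satisfy $\eta_i\langle g,y_i\rangle=\sqrt{13L}\,\langle A_t^{-1/2}\tilde g_t,b_i\rangle$. By the Cauchy–Schwarz inequality and (9) with $w=g$,
$$\bar\beta\le12\sum_ip_i\mathbb 1_i\eta_i\langle g,y_i\rangle^2\le12\sqrt{13Lk_t}\sqrt{40J}.$$
Moreover,
$$\sum_tk_t\le2\sum_t\log(1+k_t)=2\sum_t\log\frac{\det A_{t+1}}{\det A_t}\le2(d+1)\log(1+2T).$$

**Mode S.** Let $\omega_i=p_i\mathbb 1_i\eta_i\|y_i\|^2$. For any unit vector $w$, first-order optimality of $\Sigma$ toward the feasible point $I/d+ww^\top$ gives
$$\sum_{i:y_i\ne0}\omega_i\frac{\langle w,y_i\rangle^2}{y_i^\top\Sigma y_i}\le\sum_i\omega_i .$$
Active experts with $y_i\neq0$ have $\|b_i\|^2=\|y_i\|^2/(d\,y_i^\top\Sigma y_i)$. Since $\|g\|\le1$, it follows that $\bar\beta\le12\sum_ip_i\mathbb 1_i\eta_iv_t(u_i)$.

Next, sum (9) over an orthonormal basis. Use $\|\Sigma^{1/2}\|_F^2=2$, and note that $b_i^\top\Sigma^{1/2}y_i=\sqrt{v_t(u_i)}$ for active experts. This gives
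$$J\ge\frac1{40}\Big\|\sum_ip_ib_iy_i^\top\Big\|_F^2\ge\frac1{80}\Big(\sum_ip_i\mathbb 1_i\sqrt{v_t(u_i)}\Big)^2 .$$
Let $k_t=\max_{u\in\mathcal D}v_t(u)/(2+V_{t-1}(u))$. Active experts satisfy $\eta_i^2v_t(u_i)\le13Lk_t$, so $\bar\beta\le12\sqrt{13Lk_t}\sqrt{80J}$.

It remains to bound $\sum_tk_t$. Let $\hat m_t$ be the mean of $m_1,\dots,m_t$, and put $U_t=\sum_{j\le t}\|m_j-\hat m_t\|^2$. For $t\ge2$,
$$\sum_{j<t}\|u-m_j\|^2=U_{t-1}+(t-1)\|u-\hat m_{t-1}\|^2,\qquad U_t-U_{t-1}=\tfrac{t-1}t\|m_t-\hat m_{t-1}\|^2\le1 .$$
Together with $\|u-m_t\|^2\le2\|u-\hat m_{t-1}\|^2+2\|m_t-\hat m_{t-1}\|^2$, these identities give
$$k_t\le\frac2{t-1}+\frac{4(U_t-U_{t-1})}{2+U_{t-1}}\le\frac2{t-1}+8\log\frac{2+U_t}{2+U_{t-1}} .$$
Since $k_1\le\frac12$ and $U_t\le T$, we conclude that $\sum_tk_t\le C\log T$. ∎
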